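\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rt}{root}
\DeclareMathOperator{\cost}{cost}

\title{Using Planarity to Bound the Integrality Gap of Two-Stage Distributionally Robust Unit Commitment Independently of Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley--Folkman lemma explains why deterministic unit commitment is almost convex: its gap to the generator-wise convex hull relaxation is governed by the number of congested lines, not by the number of generators. Under uncertainty, the same argument gives a bound that grows linearly with sample size. In this article, we remove this growth on planar grids while keeping the dispatch fully adaptive. We consider a planar DC network with $I$ buses and $T$ periods, linear generation costs, generation intervals fixed in the first stage, and a finite penalty on nodal imbalance. We show that every fractional commitment can be rounded to one integral commitment whose extra cost, in all scenarios simultaneously, is $O((k+1)T^{3/2}\log^7(2IT))$ times the product of the penalty and the largest generator capacity. Here, $k$ is the number of lines congested under the rounded commitment in the scenario, and these lines may change from one scenario to another. The result applies to every sample size and every ambiguity set. With second-stage ramping constraints and time-invariant marginal costs, it holds with a larger power of $T$. If only $k$ lines have limits, a rounding with this value of $k$ is found in randomized polynomial time without reading the samples. The proof rests on a geometric theorem: a connected weighted planar graph with $q$ terminals splits into $O(q/r^2)$ zones, on each of which every $[0,1]$-valued function harmonic off the terminals varies by at most $r$. The linear dependence on $k$ is optimal, and the result fails on non-planar networks with only four limited lines.
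\end{abstract}

\section{Introduction}
Two-stage unit commitment (UC) decides which generators to run before renewable output is known and dispatches them afterwards. Its data-driven versions are hard for two reasons: commitments are discrete, and the model grows with the number of historical samples. In this article, we study whether the second difficulty aggravates the first.

\subsection{Backgrounds}
Wasserstein distributionally robust optimization (DRO) minimizes the worst expected cost over the distributions near the empirical distribution of $N$ samples \cite{EK}. Its standard reformulations contain one block per sample. Cho and Yang \cite{CY} showed that an affine policy collapses these blocks when the uncertainty lies in a box and enters the right-hand side. They obtained a UC model for DC networks whose size does not depend on $N$. As they point out, the optimality loss caused by the affine policy can be arbitrarily large.

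The classical remedy for discreteness is to replace the feasible set of each generator by its convex hull. By the Shapley--Folkman lemma \cite{Starr,AE}, the resulting gap is controlled by the number of constraints coupling the generators, and only constraints that can be active together need to be counted \cite{UB}. This is the theoretical basis of Lagrangian methods for UC \cite{BLSP}. A deterministic model with $T$ periods and $k$ congested lines has at most $T(k+1)$ active coupling constraints, however many generators there are.

With fully adaptive dispatch, each sample has its own coupling constraints, and the count becomes $NT(k+1)$. The argument says nothing once this exceeds the number of generators. It also says nothing about the scenarios outside the sample, which a Wasserstein ball takes into account.

\subsection{Related Work}
Takriti and Birge \cite{TB} bound the duality gap of loosely coupled stochastic programs in terms of the number of branching points of the scenario tree. Dentcheva and R\"omisch \cite{DR} compare the gaps of several decomposition schemes. Dey, Molinaro and Xu \cite{DMX} analyze dual decomposition on random two-stage packing programs. Independent randomized rounding, which goes back to Cassels \cite{Cassels}, avoids counting constraints, but it produces fluctuations of order $\sqrt I$ for $I$ generators. These matter less when the aggregate cost is smooth \cite{Bonnans}, whereas dispatch costs are piecewise linear. None of these bounds uses the topology of a transmission network.

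Nodal prices in a DC network satisfy circuit laws \cite{BG}, and their clustering into zones has been studied empirically \cite{Dobos}. We are not aware of an earlier worst-case bound on the number of zones that exploits planarity.

We use several known tools. The determinant identity in Section~\ref{sec:zones} is a form of the all-minors matrix-tree theorem \cite{Chaiken} and of Fomin's identity \cite{Fomin}. Filling a planar graph to a surface with a maximum principle is suggested by \cite{PS}, and finding short curves in regions of small area is a standard use of the coarea formula \cite{Gromov}. Section~\ref{sec:nested} combines the idea of structures with low crossing number \cite{CW} with exponential-shift clustering \cite{MPVX}. Section~\ref{sec:main} uses matrix factorization as in \cite{MNT}, the Gram--Schmidt walk \cite{BDGL}, and rounding by binary digits \cite{LSV}.

\subsection{Contributions}
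We study the UC model of \cite{CY} without the affine policy and with a finite penalty on nodal imbalance. Our contributions are two-fold.

The main one is a Shapley--Folkman theorem for planar grids that covers all scenarios at once (Theorem~\ref{thm:main}). A fractional commitment can be rounded once, so that its loss in each scenario is $O((k+1)T^{3/2}\log^7(2IT))$ in units of the penalty times the largest generator capacity. The number $k$ counts the lines congested in that scenario under the rounded commitment. Every line may have a limit, and every line may be congested in some scenario. Thus, for a fixed horizon, the deterministic dependence on congestion survives up to a polylogarithmic factor, for any sample size and ambiguity set. If the grid becomes planar after deleting $\chi$ lines, $k$ is replaced by $k+\chi$. We also cover second-stage ramping constraints, with time-invariant marginal costs and a larger power of $T$.

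The second is the geometric fact behind this bound (Theorem~\ref{thm:zones}). The harmonic measures of a graph with $q$ terminals lie in a simplex of dimension $q-1$, which they can fill arbitrarily densely. For a planar graph, they are covered by $O(q/r^2)$ balls of radius $r$, whatever the edge weights. The exponent $2$ is what makes the rounding loss polylogarithmic, and the linear dependence on $q$ is what allows the congested lines to vary.

The bounds are asymptotic, and their constants are too large to serve as numerical certificates on test systems. The rounding is shown to be efficient when $k$ counts all lines with finite limits; otherwise we prove existence only. We do not reduce the size of the convex relaxation itself.

Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:zones} and \ref{sec:nested} construct price zones for fixed and for varying congestion. Section~\ref{sec:main} proves the rounding theorem, and Section~\ref{sec:limits} shows that neither the factor $k$ nor planarity can be dropped. Section~\ref{sec:conclusions} concludes.

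\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $a_+$ for $\max\{a,0\}$, and $\one[\cdot]$ for an indicator. The letter $C$ denotes an absolute constant that may change between occurrences.

\section{Problem Formulation}\label{sec:problem}
Consider a connected DC network with buses $\B=\{1,\dots,I\}$. Line $l$ has susceptance $b_l>0$, limit $\overline F_l\in[0,\infty]$, and shift factors $F_{il}$. Each bus has one generator, possibly of zero capacity. Generator $i$ takes a first-stage decision $x_i\in\mathcal X_i$ at cost $\phi_i(x_i)\ge0$. This leaves it a non-empty polytope $Y_i(x_i)\subseteq[0,\overline X]^T$ of output profiles, with marginal costs $c_i\in\R^T$. We allow either of two generator models.

\begin{itemize}
\item[(M1)] Each $Y_i(x_i)$ is a box $\prod_t[\underline y_t,\overline y_t]$, while $\mathcal X_i$ and $\phi_i$ are arbitrary. This includes the model of \cite{CY}, in which $x_i$ consists of an on/off schedule and of generation intervals that respect the ramp limits.
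\item[(M2)] The decision $x_i$ is an on/off schedule from an arbitrary admissible set. The set $Y_i(x_i)$ is defined by minimum and maximum output, by ramp-up, ramp-down, start-up and shut-down limits, and by a given initial output. These limits and the marginal cost depend on the generator but not on time.
\end{itemize}

Let $d_{it}\ge0$ be the demand and $w_{it}+\xi_{it}\ge0$ the available renewable output, where the forecast error $\xi$ lies in a box $\Xi$. The dispatch cost is
\begin{equation}\label{eq:f}
\begin{aligned}
f(x,\xi):=\min\quad&\sum_i c_i^\top y_i+\sum_{i,t}\left(c^{\rm r}_{it}y^{\rm r}_{it}+c^{\rm d}_{it}y^{\rm d}_{it}+V|y^{\rm e}_{it}|\right)\\
\text{s.t.}\quad&y_i\in Y_i(x_i),\quad 0\le y^{\rm r}_{it}\le w_{it}+\xi_{it},\quad 0\le y^{\rm d}_{it}\le d_{it},\\
&g_{it}=y_{it}+w_{it}+\xi_{it}-y^{\rm r}_{it}-d_{it}+y^{\rm d}_{it}+y^{\rm e}_{it},\\
&\sum_i g_{it}=0,\qquad\Big|\sum_iF_{il}g_{it}\Big|\le\overline F_l\qquad\forall i,l,t.
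\end{aligned}
\end{equation}
Here, $y^{\rm r}$ is curtailment, $y^{\rm d}$ is demand shedding, $g$ is net injection, and $y^{\rm e}$ is a nodal imbalance with penalty $V>0$. Let $J(x,\xi):=\sum_i\phi_i(x_i)+f(x,\xi)$. For a non-empty family $\mathcal P$ of distributions on $\Xi$, such as a Wasserstein ball, the problem of interest is
\begin{equation}\label{eq:uc}
v^\star:=\inf_{x\in\prod_i\mathcal X_i}\ \sup_{\mathbb P\in\mathcal P}\E_{\mathbb P}\left[J(x,\xi)\right].
\end{equation}

A \emph{fractional commitment} $\bar x$ assigns to each generator a finitely supported probability vector $\lambda_i$ on $\mathcal X_i$. We set
\[
\phi_i(\bar x_i):=\sum_{x_i}\lambda_i(x_i)\phi_i(x_i),\qquad Y_i(\bar x_i):=\sum_{x_i}\lambda_i(x_i)Y_i(x_i),
\]
where the second sum is a Minkowski sum. Let $\bar v$ be the value of \eqref{eq:uc} over fractional commitments. We call $v^\star-\bar v$ the \emph{integrality gap}. For the model of \cite{CY}, this relaxation replaces each $\mathcal X_i$ by its convex hull.

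\begin{remark}
The variable $y^{\rm e}$ is our only addition to the dispatch problem of \cite{CY}. It caps nodal prices at $\pm V$, and it leaves the dispatch cost unchanged whenever the original problem has optimal prices in this range. Several generators at one bus can be placed on pendant buses with unlimited lines, which preserves planarity.
\end{remark}

A line is \emph{congested} in a dispatch if it reaches its limit in at least one period. Let $k(x,\xi)$ be the smallest number of congested lines among the optimal solutions of \eqref{eq:f}. A function on $\B$ is \emph{harmonic} at a bus if its value there is the susceptance-weighted average of its values at the neighbors. The profit of generator $i$ at a price profile $p\in\R^T$ is
\[
h_i(x_i,p):=\max_{y\in Y_i(x_i)}(p-c_i)^\top y .
\]
For a fractional commitment, $h_i(\bar x_i,p)=\sum_{x_i}\lambda_i(x_i)h_i(x_i,p)$. The following facts are standard.

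\begin{proposition}\label{prop:dual}
There is a function $D$ with values in $\R\cup\{-\infty\}$ such that, for every integral or fractional $x$,
\begin{equation}\label{eq:dual}
f(x,\xi)=\max_{p\in[-V,V]^{I\times T}}\Big\{D(p,\xi)-\sum_ih_i(x_i,p_i)\Big\}.
\end{equation}
Given an optimal dispatch and a maximizer $p$, each function $i\mapsto p_{it}$ is harmonic at every bus that is not an endpoint of a congested line.
\end{proposition}

\begin{proof}
Problem \eqref{eq:f} is a feasible and bounded linear program. Dualize the equations defining $g_{it}$ with multipliers $p_{it}$. Minimization over $y^{\rm e}$ imposes $|p_{it}|\le V$, minimization over $y_i$ gives $-h_i(x_i,p_i)$, and the other terms do not involve $x$. This proves \eqref{eq:dual}.

The optimality conditions for $g$ give $p_{it}=\nu_t+\sum_l\mu_{lt}F_{il}$, where $\mu_{lt}=0$ for uncongested lines. If $l$ joins $a$ to $a'$, the weighted Laplacian maps the function $i\mapsto F_{il}$ to $b_l(e_a-e_{a'})$, where $e_a$ is a unit vector. It also annihilates constants. This gives the second statement.
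\end{proof}

By \eqref{eq:dual}, a rounding is good in every scenario if it nearly preserves the total profit at every price system that can occur. We therefore ask: \emph{How complicated can the price systems of a planar grid be?}

\section{Price Zones of Planar Grids}\label{sec:zones}
In this section and the next, $G_0$ is a connected planar graph on $\B$ with positive edge weights, and harmonicity refers to $G_0$. For a set $A\subseteq\B$ of \emph{terminals}, define the pseudometric
\[
d_A(i,i'):=\max\left\{|u(i)-u(i')|:\ u:\B\to[0,1]\text{ is harmonic off }A\right\}.
\]
We have $d_\emptyset=0$, and $d_A\le d_{A'}\le1$ whenever $A\subseteq A'$. For non-empty $A$, let $\omega_a(i)$ be the probability that the weighted random walk from $i$ first meets $A$ at $a$, and let $\omega(i):=(\omega_a(i))_{a\in A}$. A function harmonic off $A$ equals $\sum_au(a)\omega_a$. Hence $d_A(i,i')=\frac12\|\omega(i)-\omega(i')\|_1$.

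\begin{theorem}\label{thm:zones}
Let $G_0$ be a connected planar graph with positive edge weights. For every non-empty $A\subseteq\B$ and $r\in(0,1]$, the set $\B$ can be partitioned into at most $210\,|A|/r^2$ zones of $d_A$-diameter at most $r$.
\end{theorem}

The zones need not be connected. Let $q:=|A|$. The theorem is trivial if $q=1$ or $I\le3$, so we exclude these cases. Merge parallel edges and add edges of weight zero to obtain a triangulation of the sphere $\mathbb S$. Extend $\omega$ affinely to each face, and define the area of a set $U\subseteq\mathbb S$ by
\[
\mu(U):=\sum_{a,b\in A}\int_U|d\omega_a\wedge d\omega_b|.
\]
On a face, each integrand is the absolute Jacobian of the map $(\omega_a,\omega_b)$. We first prove two lemmas.

\begin{lemma}\label{lem:area}
We have $\mu(\mathbb S)\le6q$.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix of the walk, and let $P'$ be its restriction to $\B\setminus A$. A \emph{successor map} $\sigma$ chooses a neighbor $\sigma(v)$ in $G_0$ for every $v\notin A$. Its weight is $\prod_vP(v,\sigma(v))$. If $\sigma$ has no cycle, iterating it leads each bus $i$ to a terminal $\rt(i)$. Draw $\sigma$ from the acyclic maps with probability proportional to weight. We claim that, for any buses $i_1,i_2,i_3$ and terminals $a,b$,
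\begin{equation}\label{eq:fomin}
\det\big[\omega_a(i_n),\ \omega_b(i_n),\ 1\big]_{n=1}^3=\E\det\big[\one[\rt(i_n)=a],\ \one[\rt(i_n)=b],\ 1\big]_{n=1}^3 .
\end{equation}

Consider functions $u$ that are free on $\B\setminus A$ and equal $\theta_1e_a+\theta_2e_b+\theta_3$ on $A$. Take the square matrix that maps $(u|_{\B\setminus A},\theta)$ to the numbers
\[
\sum_wP(v,w)\big(u(v)-u(w)\big)\quad(v\notin A),\qquad u(i_1),\ u(i_2),\ u(i_3).
\]
By the Schur complement formula, its determinant is $\det(\mathrm{Id}-P')$ times the left side of \eqref{eq:fomin}. Expanding the rows $v\notin A$ by multilinearity gives a weighted sum over successor maps, in which row $v$ becomes $u(v)-u(\sigma(v))$. If $\sigma$ has a cycle, the rows on that cycle sum to zero. If it has none, the leading block has determinant one, and the Schur complement is the matrix on the right of \eqref{eq:fomin}. The same expansion shows that $\det(\mathrm{Id}-P')$ is the total weight of the acyclic maps. This proves \eqref{eq:fomin}.

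Color each bus by its root. For a face $i_1i_2i_3$, the integral of $|d\omega_a\wedge d\omega_b|$ is half the absolute value of the left side of \eqref{eq:fomin}. The determinant on the right vanishes unless the face has three colors. In that case, it is $\pm1$ for six ordered pairs $(a,b)$ and zero for the others. Thus $\mu(\mathbb S)\le3\,\E n_3$, where $n_3$ is the number of three-colored faces.

Form the plane graph consisting of the duals of the edges whose ends have different colors. It has $n_3$ vertices of degree three, and its other vertices have degree two. So it has $n_3/2$ more edges than vertices. Each color class is connected, so this graph has exactly $q$ faces. Euler's formula gives $q-n_3/2\ge2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:max}
If a non-empty closed set $K\subseteq\mathbb S$ contains no terminal, then $\omega(K)$ lies in the convex hull of $\omega(\partial K)$.
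\end{lemma}

\begin{proof}
Otherwise, some linear combination $u$ of the $\omega_a$ has a maximum $M$ over $K$ that is not attained on $\partial K$. Any simplex that meets $K$ and on which $u\equiv M$ avoids $\partial K$, and hence lies in the interior of $K$.

A maximizer is interior to $K$ and lies in the relative interior of a simplex. Since $u$ is affine there, $u\equiv M$ on that simplex. So some bus $v$ in the interior of $K$ has $u(v)=M$. As $v$ is a local maximum, its neighbors have values at most $M$. By harmonicity, its neighbors in $G_0$ have value $M$, so they also lie in the interior of $K$. Repeating this along a path of $G_0$, we reach a terminal, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zones}]
Let $Z$ be a maximal set of buses whose images under $\omega$ are more than $r$ apart in the 1-norm. Assigning each bus to a nearest member of $Z$ gives zones of $d_A$-diameter at most $r$. It remains to bound $|Z|$.

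For $z\in Z$, let $\rho_z:=\|\omega(\cdot)-\omega(z)\|_1$ and $U_z:=\{\rho_z<r/2\}\subseteq\mathbb S$. The sets $U_z$ are disjoint. By Lemma~\ref{lem:area}, at most $192q/r^2$ of them have area at least $r^2/32$. Discard the corresponding points $z$.

\emph{Short curves.} Subdivide the faces so that every $\omega_b-\omega_b(z)$ has constant sign on each piece. Then $d\rho_z=\sum_b\pm d\omega_b$ on each piece. Measure the length of a curve by the 1-norm length of its image under $\omega$. The coarea formula gives
\[
\int_{r/4}^{r/2}\operatorname{length}\{\rho_z=\tau\}\,d\tau\le\sum_a\int_{U_z}|d\omega_a\wedge d\rho_z|\le\mu(U_z)<\frac{r^2}{32}.
\]
Choose $\tau\in(r/4,r/2)$ whose level set has length less than $r/8$ and contains no vertex of the subdivision. This level set is a finite union of disjoint simple closed curves. The image of each has diameter less than $r/16$.

Let $W_z\subseteq U_z$ be the component of $\{\rho_z\le\tau\}$ containing $z$. Discard the at most $q$ points $z$ for which $W_z$ contains a terminal. For each remaining $z$, the components of $\mathbb S\setminus W_z$ are open discs, each bounded by one of the curves. Call such a disc \emph{essential} if it contains a terminal. Let $K_z$ be the sphere with the essential discs removed. It contains $z$ and no terminal. If there were only one essential disc, Lemma~\ref{lem:max} would put $\omega(z)$ within $r/16$ of the image of its boundary, contradicting $\tau>r/4$. So there are at least two.

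\emph{Counting.} Cut the sphere along the boundaries of the essential discs of all remaining points. These curves are disjoint, avoid the terminals, and have terminals on both sides. A curve belonging to $z'\ne z$ is disjoint from $W_z$, and it cannot lie in a non-essential disc of $z$, since one of its sides would then be free of terminals. Hence the interior of $K_z$ is one of the resulting regions, and different points $z$ give different regions.

The regions, joined across the curves, form a tree. Every leaf contains a terminal. Mark the regions that contain a terminal or have degree at least three. At most $2q$ regions are marked, and they account for at most $2q$ points $z$. The unmarked regions have degree two and form at most $2q$ maximal paths.

The closure of the union of the regions on one such path contains no terminal and is bounded by two curves. By Lemma~\ref{lem:max}, its image is within $r/16$ of a segment of 1-norm length at most $2$. Points of $Z$ in it therefore correspond to points of the segment that are more than $7r/8$ apart. There are at most $1+16/(7r)\le4/r$ of them. Altogether,
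\[
|Z|\le\frac{192q}{r^2}+q+2q+\frac{8q}{r}\le\frac{210q}{r^2}.\qedhere
\]
\end{proof}

\section{Nested Zones for Varying Congestion}\label{sec:nested}
The zones of Theorem~\ref{thm:zones} depend on $A$, whereas a commitment must be chosen before the congested lines are known. In this section, we build a structure that serves all sets $A$. From now on, let $\ell:=\lceil\log_2(4IT)\rceil$.

A \emph{zoning system} is an array of partitions $\Pi_{s,j}$ of $\B$, for $0\le s,j\le\ell$, with the following properties. The partition $\Pi_{s,0}$ has one cell, $\Pi_{s,\ell}$ consists of singletons, and $\Pi_{s,j}$ refines $\Pi_{s',j'}$ whenever $s\ge s'$ and $j\ge j'$. Informally, $s$ indexes the price accuracy $2^{-s}$, and a larger $j$ accounts for rarer patterns of congestion.

Let $z_{s,j}(i)$ be the smallest bus in the cell of $\Pi_{s,j}$ that contains $i$. Given $A$ and $j\ge1$, we say that $i$ \emph{jumps at} $(s,j)$ if
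\[
d_A\big(z_{s,j}(i),z_{s,j-1}(i)\big)>2^{-s}.
\]
This depends only on the cell of $i$ in $\Pi_{s,j}$. For $s,j\ge1$, let $m_{s,j}(A)$ count the cells of $\Pi_{s,j}$ whose buses jump at $(s,j)$ or at $(s-1,j)$. Define
\[
\cost(A):=\sum_{s,j=1}^{\ell}4^{-s}m_{s,j}(A).
\]

\begin{lemma}\label{lem:system}
There is a probability distribution on zoning systems such that $\E\cost(A)\le C\ell^7|A|$ for every non-empty $A\subseteq\B$. For a single given $A$, a system with $\cost(A)\le C\ell^7|A|$ can be found in expected polynomial time.
\end{lemma}

\begin{proof}
There are finitely many systems and sets. By the minimax theorem, it suffices to fix a probability distribution $\nu$ on the non-empty sets, put $\hat\nu(A):=\nu(A)/|A|$, and find one system with $\sum_A\hat\nu(A)\cost(A)\le C\ell^7$.

\emph{Step 1: sampling terminals.} Draw independent uniform variables $U_A\in[0,1]$. Let $S_j$ be the union of the sets $A$ with $U_A\le2^j\hat\nu(A)$. The sets $S_j$ increase with $j$, and $\E|S_j|\le2^j$. Define
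\[
W_s(i,i'):=\sum_{A:\ d_A(i,i')>2^{-s}}\hat\nu(A)\le1.
\]
If $d_{S_j}(i,i')\le2^{-s}$, then none of the sets in this sum was selected for $S_j$. This event has probability at most $\exp(-2^jW_s(i,i'))$. There are at most $16^\ell$ quadruples $(i,i',s,j)$, and $16^\ell e^{-6\ell}<1/4$. By a union bound and Markov's inequality, the following both hold with probability at least $1/4$:
\begin{gather}
d_{S_j}(i,i')\le2^{-s}\ \Longrightarrow\ W_s(i,i')\le6\ell\,2^{-j}\qquad\forall i,i',s,j,\label{eq:net}\\
\sum_{j=1}^{\ell-1}2^{-j}|S_j|\le2\ell.\label{eq:size}
\end{gather}
Fix such a realization.

\emph{Step 2: clustering.} For each $0\le s\le\ell$ and $1\le j<\ell$, independently, form the following clustering. Every bus $v$ draws an independent exponential variable $E_v$ of rate $\gamma_s:=12\ell\,2^s$. Bus $i$ joins the cluster of the bus $v$ that minimizes $d_{S_j}(i,v)-E_v$. Comparison with $v=i$ shows that $d_{S_j}(i,v)\le E_v$. Since $\Pr[E_v>2^{-s-1}]=e^{-6\ell}$, with probability at least $3/4$ every cluster of every clustering $(s,j)$ has $d_{S_j}$-diameter at most $2^{-s}$.

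A set $Q$ of $d_{S_j}$-diameter at most $\rho$ meets at most $e^{2\gamma_s\rho}$ clusters in expectation. To see this, fix $o\in Q$ and condition on all the variables except $E_v$. There is a threshold $\tau$ such that $o$ joins $v$ exactly when $E_v>\tau$, up to a null event. A member of $Q$ can join $v$ only if $E_v\ge\tau-2\rho$, which is at most $e^{2\gamma_s\rho}$ times as likely. Summing over $v$ proves the claim.

\emph{Step 3: refinement.} For $1\le j<\ell$, let $\Pi_{s,j}$ be the common refinement of the clusterings $(s',j')$ with $s'\le s$ and $j'\le j$. Together with the prescribed partitions for $j=0$ and $j=\ell$, this is a zoning system.

Apply Theorem~\ref{thm:zones} to $S_j$ with $\rho:=2^{-s}/(48\ell^2)$, using a single zone if $S_j$ is empty. This gives at most $C4^s\ell^4(1+|S_j|)$ zones. Each has $d_{S_{j'}}$-diameter at most $\rho$ for all $j'\le j$. The number of cells of $\Pi_{s,j}$ meeting a zone is at most the product of the numbers of clusters meeting it. By independence, its expectation is at most $\exp(2\rho\ell\sum_{s'\le s}\gamma_{s'})\le e$. Hence $\E|\Pi_{s,j}|\le C4^s\ell^4(1+|S_j|)$.

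Using \eqref{eq:size}, the bound $|\Pi_{s,\ell}|=I\le2^\ell$, and Markov's inequality, we obtain with probability at least $1/4$ both the diameter bounds of Step 2 and
\begin{equation}\label{eq:cells}
\sum_{s,j=1}^\ell4^{-s}2^{-j}|\Pi_{s,j}|\le C\ell^6.
\end{equation}
Fix such a realization.

\emph{Step 4: counting jumps.} The buses $z_{s,j}(i)$ and $z_{s,j-1}(i)$ lie in one cell of $\Pi_{s,j-1}$. For $j\ge2$, this cell has $d_{S_{j-1}}$-diameter at most $2^{-s}$. By \eqref{eq:net}, the sets $A$ for which $i$ jumps at $(s,j)$ have total $\hat\nu$-weight at most $12\ell\,2^{-j}$. For $j=1$, this bound is trivial. Thus
\[
\sum_A\hat\nu(A)m_{s,j}(A)\le24\ell\,2^{-j}|\Pi_{s,j}|,
\]
and \eqref{eq:cells} proves the first statement.

For the second, let $\nu$ be concentrated on the given set. The pseudometrics are computed by solving linear systems. The events required in Steps 1--3 can be checked directly, and each construction is repeated until they hold.
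\end{proof}

\section{Independence of Sample Size}\label{sec:main}
We now state the main result.

\begin{theorem}\label{thm:main}
Assume (M1) or (M2), and suppose that deleting $\chi\ge0$ given lines leaves a connected planar graph $G_0$. Let
\[
\Lambda:=C\,V\overline X\,T^{\gamma}\log^7(2IT),
\]
where $\gamma=3/2$ under (M1) and $\gamma$ is an absolute constant under (M2).
\begin{enumerate}
\item[(i)] For every fractional commitment $\bar x$, there is an integral commitment $x$ such that
\begin{equation}\label{eq:main}
J(x,\xi)\le J(\bar x,\xi)+\Lambda\big(1+\chi+k(x,\xi)\big)\qquad\forall\xi\in\Xi.
\end{equation}
\item[(ii)] For every ambiguity set $\mathcal P$,
\[
0\le v^\star-\bar v\le\Lambda(1+\chi+\bar k),\qquad\bar k:=\sup_{x\in\prod_i\mathcal X_i}\ \sup_{\mathbb P\in\mathcal P}\E_{\mathbb P}[k(x,\xi)].
\]
\item[(iii)] Suppose that only $k$ lines have finite limits. A randomized algorithm, given $\bar x$, the generator data and the network, returns with probability at least $3/4$ an integral $x$ that satisfies \eqref{eq:main} with $k$ in place of $k(x,\xi)$. Its expected number of arithmetic operations is polynomial, and it uses neither the samples nor $\mathcal P$.
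\end{enumerate}
\end{theorem}

For the proof, we rescale power and money so that $\overline X=V=1$. We write profits as inner products of short vectors and then balance these vectors. The first lemma concerns only the generators.

\begin{lemma}\label{lem:gen}
There are vectors $\alpha_i(x_i)$ and $\beta(p,p')$, for $p,p'\in\R^T$, in a common Euclidean space such that
\[
h_i(x_i,p)-h_i(x_i,p')=\langle\alpha_i(x_i),\beta(p,p')\rangle,\qquad\|\alpha_i(x_i)\|\le1,\qquad\|\beta(p,p')\|\le\kappa\|p-p'\|_\infty .
\]
Here, $\kappa=3T\ell$ under (M1) and $\kappa=(2T)^{C}\ell$ under (M2). Each $\alpha_i(x_i)$ is computable in polynomial time.
\end{lemma}

\begin{proof}
Given real numbers $c_1,\dots,c_I$, sort them and take one coordinate for each dyadic block of ranks. Let $a_i$ indicate the blocks that contain the rank of $c_i$. For an interval $K\subseteq\R$, let $b_K$ indicate a partition of the ranks of the numbers in $K$ into at most $2\ell$ blocks. Then
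\[
\langle a_i,b_K\rangle=\one[c_i\in K],\qquad\|a_i\|^2\le\ell,\qquad\|b_K\|^2\le2\ell.
\]

We construct $\alpha_i(x_i)$ and vectors $\Gamma(p,v)$, piecewise constant in $p$, such that $\langle\alpha_i(x_i),\Gamma(p,v)\rangle=v^\top y$ for some maximizer $y$ in the definition of $h_i(x_i,p)$. Such a maximizer is a subgradient of the convex function $h_i(x_i,\cdot)$. The required identity then holds with
\[
\beta(p,p'):=\int_0^1\Gamma\big(p'+\tau(p-p'),\,p-p'\big)\,d\tau .
\]
It remains to bound $\alpha$ and $\Gamma$, after which a common rescaling gives $\|\alpha\|\le1$.

Under (M1), a maximizer is $y_t=\underline y_t\one[c_{it}\ge p_t]+\overline y_t\one[c_{it}<p_t]$. Use the construction above for each period, and put
\[
\alpha_i(x_i):=\big(\underline y_ta^t_i,\ \overline y_ta^t_i\big)_{t},\qquad\Gamma(p,v):=\big(v_tb^t_{[p_t,\infty)},\ v_tb^t_{(-\infty,p_t)}\big)_{t}.
\]
Their squared norms are at most $2T\ell$ and $4T\ell\|v\|_\infty^2$, respectively.

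Under (M2), write $c_i$ for the scalar marginal cost. The set $Y_i(x_i)$ is a product of polytopes, one for each maximal run of on-periods. Each polytope has a constraint matrix determined by the run and seven right-hand-side parameters $\theta$. These are two output bounds, two ramp bounds, two additional bounds in the first period, and an additional upper bound in the last period. Truncating redundant bounds, we may assume that $\theta\in[0,1]^7$.

In a basis, the ramp constraints divide the run into subintervals, and each subinterval contains exactly one bound constraint. This has two consequences. First, the basic solution is $M\theta$ for an integer matrix $M$ whose rows have 1-norm at most $T$. Its feasibility is thus decided by the signs of integer linear forms in $\theta$ with coefficient 1-norm at most $2T+1$. Second, each multiplier is, up to sign, a sum of $p_t-c_i$ over an interval of periods.

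Define the \emph{type} of a run as its two endpoints together with the signs of all these linear forms. There are at most $(4T+3)^7$ forms in seven variables, so there are at most $(2T)^C$ types. For fixed $p$, the averages of $p$ over intervals of periods divide the real line into at most $2T^2+1$ pieces $K$, each a point or an open interval. For each type $\vartheta$ that occurs and each piece $K$, one basis is therefore optimal for all runs of type $\vartheta$ with $c_i\in K$. Take the first such basis in a fixed order, and denote its matrix by $M_{\vartheta,K}$.

Use one block of coordinates per type. For every run of $x_i$, place $\theta\otimes a_i$ in the block of its type to obtain $\alpha_i(x_i)$. Let block $\vartheta$ of $\Gamma(p,v)$ be $\sum_K(M_{\vartheta,K}^\top v)\otimes b_K$, with $v$ restricted to the run. The inner product is as required, $\|\alpha_i(x_i)\|^2\le7T\ell$, and $\|\Gamma(p,v)\|\le(2T)^C\sqrt\ell\,\|v\|_\infty$.
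\end{proof}

For non-empty $A$, let $\mathcal H_A$ be the set of $p\in[-1,1]^{I\times T}$ such that each function $i\mapsto p_{it}$ is harmonic on $G_0$ off $A$. Such prices satisfy
\begin{equation}\label{eq:lip}
\|p_i-p_{i'}\|_\infty\le2d_A(i,i').
\end{equation}
Put $h^\circ_i(x_i,p):=h_i(x_i,p)-h_i(x_i,0)$.

\begin{lemma}\label{lem:factor}
There are vectors $u_i(x_i)$ and $v(A,p)$, for non-empty $A$ and $p\in\mathcal H_A$, such that
\[
h_i^\circ(x_i,p_i)=\langle u_i(x_i),v(A,p)\rangle,\qquad\|u_i(x_i)\|\le2\ell,\qquad\|v(A,p)\|^2\le C\kappa^2\ell^9|A|.
\]
\end{lemma}

\begin{proof}
First fix a zoning system, a set $A$, and $p\in\mathcal H_A$. Let $\zeta_{s,j}(i):=z_{s,j'}(i)$, where $j'\le j$ is the largest index such that $i$ jumps at $(s,j')$, and $j'=0$ if there is none. We have $\zeta_{s,0}(i)=1$. Since $d_A\le1$, no bus jumps when $s=0$, so $\zeta_{0,j}(i)=1$ as well. Since $z_{s,\ell}(i)=i$, the triangle inequality gives
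\begin{equation}\label{eq:approx}
d_A\big(i,\zeta_{s,\ell}(i)\big)\le\ell\,2^{-s}.
\end{equation}

For $s\ge1$, define
\[
B_{s,j}(i):=\begin{cases}\beta\big(p_{\zeta_{s,j}(i)},\,p_{\zeta_{s-1,j}(i)}\big)&\text{if }d_A\big(\zeta_{s,j}(i),\zeta_{s-1,j}(i)\big)\le3\ell\,2^{-s},\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:lip}, $\|B_{s,j}(i)\|\le6\kappa\ell\,2^{-s}$. Moreover, $B_{s,0}=0$, and the first case always applies for $j=\ell$ by \eqref{eq:approx}. The difference $\Delta_{s,j}:=B_{s,j}-B_{s,j-1}$ is constant on each cell of $\Pi_{s,j}$. It vanishes on a cell unless the buses of that cell jump at $(s,j)$ or $(s-1,j)$, so it is non-zero on at most $m_{s,j}(A)$ cells. Telescoping in $j$ and then in $s$, we obtain, with $\alpha:=\alpha_i(x_i)$,
\begin{equation}\label{eq:tele}
h_i^\circ(x_i,p_i)=\langle\alpha,\beta(p_1,0)\rangle+\sum_{s,j=1}^\ell\langle\alpha,\Delta_{s,j}(i)\rangle+\big\langle\alpha,\beta(p_i,p_{\zeta_{\ell,\ell}(i)})\big\rangle .
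\end{equation}

Take one global block of coordinates, one block for each cell of each $\Pi_{s,j}$ with $s,j\ge1$, and one block for each bus. Let $u_i(x_i)$ contain a copy of $\alpha$ in the $\ell^2+2$ blocks associated with $i$, and zeros elsewhere. This vector does not depend on $A$ or $p$. Let $v(A,p)$ contain in each block the corresponding second factor in \eqref{eq:tele}. The inner product is $h_i^\circ(x_i,p_i)$, and
\[
\|v(A,p)\|^2\le\kappa^2+144\kappa^2\ell^2\cost(A)+4I\kappa^2\ell^24^{-\ell}\le C\kappa^2\ell^2\big(1+\cost(A)\big).
\]
Finally, concatenate these vectors over all zoning systems, multiplying both $u$ and $v$ by the square root of the probability given by Lemma~\ref{lem:system}. Inner products are preserved, and squared norms are averaged.
\end{proof}

We use the following result \cite[Theorem 1.3 of the arXiv version]{BDGL}. Given vectors $w_1,\dots,w_n$ of norm at most one, a polynomial-time randomized algorithm returns signs $\sigma_\nu\in\{-1,1\}$ such that
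\begin{equation}\label{eq:gs}
\E\exp\Big\langle v,\sum_\nu\sigma_\nu w_\nu\Big\rangle\le\exp\big(20\|v\|^2\big)\qquad\forall v.
\end{equation}

\begin{lemma}\label{lem:signs}
For $\nu=1,\dots,n$ with $n\le4IT^2$, let $i_\nu$ be a bus and let $x_\nu,x'_\nu\in\mathcal X_{i_\nu}$. There are signs $\sigma_\nu$ such that, for every non-empty $A$ and every $p\in\mathcal H_A$,
\[
\Big|\sum_\nu\sigma_\nu\big(h^\circ_{i_\nu}(x_\nu,p_{i_\nu})-h^\circ_{i_\nu}(x'_\nu,p_{i_\nu})\big)\Big|\le C\kappa\sqrt T\,\ell^6|A|.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:gs} to $w_\nu:=(u_{i_\nu}(x_\nu)-u_{i_\nu}(x'_\nu))/(4\ell)$. Fix $A$ with $|A|=q$ and $p\in\mathcal H_A$. By Chernoff's bound and Lemma~\ref{lem:factor}, the left side is at most
\[
C\ell\,\|v(A,p)\|\sqrt{\ell Tq}\le C\kappa\sqrt T\,\ell^6q,
\]
except with probability $2^{-8\ell Tq}$.

Consider the pairs $(A,p)$ in which the values of $p$ on $A$ are multiples of $2^{-3\ell}$. These values determine $p$, so there are at most $I^q2^{4\ell Tq}\le2^{5\ell Tq}$ such pairs with $|A|=q$. Summing over $q$, the bound holds for all of them with probability at least $1-2^{1-3\ell}$.

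By the maximum principle, any $p\in\mathcal H_A$ is entrywise within $2^{-3\ell}$ of one of these price systems. Each profit function is $T$-Lipschitz for $\|\cdot\|_\infty$. The additional error is thus at most $2nT2^{-3\ell}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi_i(x_i):=\phi_i(x_i)-h_i(x_i,0)$, and define
\[
\Psi(x):=\sum_i\psi_i(x_i),\qquad H(x,p):=\sum_ih_i^\circ(x_i,p_i).
\]
By Proposition~\ref{prop:dual}, $J(x,\xi)=\Psi(x)+\max_p\{D(p,\xi)-H(x,p)\}$. We modify the weights $\lambda_i$ of $\bar x$ in three stages, never increasing $\Psi$.

First, for fixed $i$, the functions $h_i^\circ(x_i,\cdot)$ span a space of dimension at most $2T^2$. Indeed, they are linear in the $2T$ endpoints under (M1), and they are sums of one function per run under (M2). By Carath\'eodory's theorem, we may reduce the support of $\lambda_i$ to at most $2T^2+2\le4T^2$ points without changing $\Psi$ or $H$.

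Second, round the weights down to multiples of $2^{-3\ell}$, and give each generator's remainder to a supported decision with the smallest $\psi_i$. Since $|h_i^\circ|\le T$ on $[-1,1]^T$, this changes $H$ by at most $8IT^32^{-3\ell}\le1$.

Third, proceed through $b=3\ell,3\ell-1,\dots,1$. At the start of step $b$, all weights are multiples of $2^{-b}$. Each generator has an even number of weights that are odd multiples, and we pair the corresponding decisions. Apply Lemma~\ref{lem:signs} to all the pairs $(x_\nu,x'_\nu)$. Add $\sigma_\nu2^{-b}$ to the weight of $x_\nu$ and subtract it from the weight of $x'_\nu$. Reversing all signs if necessary, we ensure that $\Psi$ does not increase. The new weights are non-negative multiples of $2^{1-b}$. For every $p\in\mathcal H_A$, the step changes $H$ by at most $2^{-b}C\kappa\sqrt T\ell^6|A|$.

The result is an integral commitment $x$ with
\begin{equation}\label{eq:round}
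\Psi(x)\le\Psi(\bar x),\qquad|H(x,p)-H(\bar x,p)|\le C\kappa\sqrt T\,\ell^6|A|\qquad\forall A\ne\emptyset,\ p\in\mathcal H_A.
\end{equation}

Fix $\xi$. Take an optimal dispatch for $(x,\xi)$ with $k(x,\xi)$ congested lines, and a maximizer $p$ in \eqref{eq:dual}. Let $A$ consist of bus $1$ and the endpoints of the congested and the deleted lines. A bus outside $A$ has the same incident lines in $G_0$ as in the full network. Hence $p\in\mathcal H_A$ by Proposition~\ref{prop:dual}, and $|A|\le1+2\chi+2k(x,\xi)$. By \eqref{eq:round},
\[
J(x,\xi)=\Psi(x)+D(p,\xi)-H(x,p)\le J(\bar x,\xi)+C\kappa\sqrt T\,\ell^6|A|.
\]
Substituting $\kappa$ and undoing the scaling proves (i). Taking expectations, the supremum over $\mathcal P$, and the infimum over $\bar x$ proves (ii).

For (iii), one set $A$ serves every scenario, namely bus $1$ together with the endpoints of the limited and the deleted lines. Use the single system of the second statement of Lemma~\ref{lem:system}. The vectors $u_i(x_i)$ are then explicit and have polynomial dimension, and the signs are obtained from them by \eqref{eq:gs}. Carath\'eodory's reduction is done by Gaussian elimination. All $3\ell$ signing steps succeed with probability at least $1-3\ell\,2^{1-3\ell}\ge3/4$, since $\ell\ge2$.
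\end{proof}

\section{Limits of the Bound}\label{sec:limits}
Two examples delimit Theorem~\ref{thm:main}. The second adapts the lower bound for approximating zonoids \cite{BLM} and the determinant argument of \cite{LSV} to DC networks. Both satisfy (M1) with $T=1$ and $V=\overline X=c^{\rm r}_{it}=c^{\rm d}_{it}=1$.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For every $k$, there is a deterministic instance on a path with $k$ lines whose integrality gap is $(k+1)/2$.
\item[(ii)] For every $k\ge4$, there is $\delta_k>0$ such that, for infinitely many $I$, some network with $I$ buses, $k$ limited lines and at most $I$ samples has integrality gap at least $\delta_kI^{1/2-3/(2k)}$ for every Wasserstein radius.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), give every line limit zero. Each bus has demand $1/2$ and a costless generator whose output is $1$ when it is on. The relaxation costs zero, while every integral commitment costs $1/2$ per bus.

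For (ii), let $R$ be a positive integer and $n:=R^k$. Below, $\delta$ denotes a positive number depending only on $k$ that may change between occurrences. Take hubs $0,\dots,k$ and one bus for each $z\in\{1,\dots,R\}^k$. Join $z$ to hub $a\ge1$ with susceptance $z_a/(2kR)$, and to hub $0$ with susceptance $1-\sum_az_a/(2kR)$. These lines are unlimited. Join each hub $a\ge1$ to hub $0$ by a line of limit zero.

For a unit vector $\theta\in\R^k$ and $|\tau|\le2R\sqrt k$, define prices in $[-1,1]$ by
\[
p_0:=-\frac{\tau}{4kR},\qquad p_a:=p_0+\frac{\theta_a}2,\qquad p_z:=\frac{\theta^\top z-\tau}{4kR}.
\]
They are harmonic off the hubs. In any feasible flow, the hubs have a common voltage angle, which we may take to be zero. By symmetry of the Laplacian, $p^\top g=0$ for every feasible injection $g$.

\emph{Choice of prices.} Draw $\theta$ and $\tau$ independently and uniformly. For $v\in\R^n$, put
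\[
\Phi_\theta(\tau):=\sum_zv_z(\theta^\top z-\tau)_+,\qquad\hat v(\zeta):=\sum_zv_ze^{-2\pi\mathrm i\zeta^\top z}.
\]
The second difference of $\Phi_\theta$ with step $\eta:=1/(2\sqrt k)$ is $\sum_zv_z(\eta-|\tau-\theta^\top z|)_+$. It vanishes for $|\tau|>R\sqrt k+\eta$. Its Fourier transform is $\hat v(\rho\theta)(\sin(\pi\eta\rho)/(\pi\rho))^2$, and the second factor is at least $\delta$ for $0\le\rho\le\sqrt k$. Plancherel's theorem and polar coordinates give
\[
\E_\theta\int_{-2R\sqrt k}^{2R\sqrt k}\Phi_\theta^2\,d\tau\ge\delta\,\E_\theta\int_0^{\sqrt k}|\hat v(\rho\theta)|^2d\rho\ge\delta\int_{[0,1]^k}|\hat v|^2=\delta\|v\|^2.
\]
Thus the second-moment matrix $\Sigma$ of the random row $((p_z)_+)_z$ has all eigenvalues at least $\delta R^{-3}$. A square matrix $B$ with $n$ independent rows of this kind satisfies $\E(\det B)^2=n!\det\Sigma$. We may therefore fix $B$ with $|\det B|^{1/n}\ge\delta\sqrt n\,R^{-3/2}$.

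Let $\Delta:=|\det B|^{1/n}/11$. The set $\{v:\|Bv\|_1\le n\Delta\}$ has volume $(2n\Delta)^n/(n!\,|\det B|)\le(2e/11)^n<2^{-n}$. Hence there is $\bar x\in[0,1]^n$ with $\|B(\bar x-x)\|_1>n\Delta$ for all $x\in\{0,1\}^n$.

\emph{The instance.} The hubs have no generation or demand. Generator $z$ has output range $[0,x_z]$, zero marginal cost, and fixed cost $\phi_zx_z$, where $\phi_z:=\frac1{2n}\sum_sB_{sz}$. Bus $z$ has demand $\bar x_z$ and renewable output $\xi_z\in[0,\bar x_z]$. The fractional commitment $\bar x$ serves every net load locally, so $\bar v\le\phi^\top\bar x$ for every radius.

Take one sample $\xi^s$ for each row $s$ of $B$, with $\xi^s_z=0$ if $B_{sz}>0$ and $\xi^s_z=\bar x_z$ otherwise. For the prices $p$ of this row, the identity $p^\top g=0$ shows that every dispatch costs at least
\[
p^\top(y^{\rm e}+y^{\rm d}-y^{\rm r})=\sum_zp_z(\bar x_z-\xi^s_z-y_z)\ge[B(\bar x-x)]_s.
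\]
The cost is also non-negative. Since the Wasserstein ball contains the empirical distribution,
\[
v^\star-\bar v\ge\min_{x\in\{0,1\}^n}\Big\{\phi^\top(x-\bar x)+\frac1n\sum_s\big([B(\bar x-x)]_s\big)_+\Big\}=\min_{x\in\{0,1\}^n}\frac{\|B(\bar x-x)\|_1}{2n}\ge\frac\Delta2 .
\]
As $I=n+k+1$ and $\Delta\ge\delta n^{1/2-3/(2k)}$, the statement follows.
\end{proof}

The networks in (ii) have treewidth at most $k+1$. Sparsity and small separators therefore cannot replace planarity in Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conclusions}
We studied two-stage UC with fully adaptive dispatch, linear generation costs and capped nodal prices on planar DC networks. For a fixed horizon, the cost of rounding a fractional commitment is linear in the number of congested lines, up to a polylogarithmic factor, and one rounding serves all scenarios. The reason is that the harmonic measures of a planar graph have two-dimensional covering numbers, linear in the number of terminals. It remains open to determine the correct power of the logarithm, to compute the rounding efficiently when all lines have limits, and to bound the loss by the congestion of the fractional commitment instead of the rounded one.

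\end{document}
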